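# Model-free Reinforcement Learning with Polylogarithmic Regret in Weakly Communicating Average-reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for model-free learning of weakly communicating average-reward Markov Decision Processes (MDPs) grow polynomially with the horizon $T$. Wei et al. (2020) obtained $T^{2/3}$, and Zhang and Xie (2023) obtained $\sqrt T$. We give an algorithm that stores $O(SA\log T)$ numbers and has expected regret *polylogarithmic* in $T$ on every weakly communicating MDP. With $S$ states, $A$ actions and a known bound $H$ on the bias span, the regret is $\widetilde O(HSA/g+HS^2A)$. Here $g>0$ is a gap that the algorithm does not know, and we show that the term $HSA/g$ cannot be improved beyond logarithmic factors. The same algorithm has worst-case regret $\widetilde O(\sqrt{HSAT}+HS^2A)$, whose leading term is minimax optimal. For ergodic MDPs we also prove a polylogarithmic bound that involves no hitting time.

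## 1 Introduction

An agent that acts in an unknown MDP without resets must learn from a single trajectory. Its performance is measured by regret, the reward it loses relative to the best long-run average. One can ask for the best regret over a whole class of MDPs, which is of order $\sqrt T$. One can also ask that the agent almost stop making mistakes on each fixed MDP, which leads to regret logarithmic in $T$.

*Model-based* algorithms estimate the transition kernel and may store $S^2A$ numbers. Both kinds of guarantee are known for them (Jaksch et al., 2010). *Model-free* algorithms store only value estimates. As in Chen et al. (2026), we take this to mean $\widetilde O(SA)$ numbers.

For weakly communicating MDPs, Wei et al. (2020) gave the first model-free regret bound, $\widetilde O(H(SA)^{1/3}T^{2/3})$. Zhang and Xie (2023) obtained $\widetilde O(HS^5A^2\sqrt T)$. Both papers learn a discounted MDP. This reduction is poorly suited to logarithmic regret. Without knowledge of the gap, the effective horizon must be a power of $T$ to keep the approximation error small, and the cost of learning grows with the effective horizon.

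We prove that one model-free algorithm has both kinds of guarantee (see Table 1).

- On **every** weakly communicating MDP, its expected regret is $\widetilde O(HSA/g+HS^2A)$. Ties, several optimal recurrent classes, periodicity and unreachable states are all allowed.
- If the optimal stationary state-action distribution is unique, $g$ can be replaced by the classical gap in average reward, at the price of a constant independent of $T$. The coefficient of the inverse gap is then $HSA$, compared with $D^2S^2A$ for the model-based UCRL2.
- The coefficient $HSA$ is optimal for both gaps, up to logarithmic factors.
- In the worst case the regret is $\widetilde O(\min\{\sqrt{HSAT}+HS^2A,\ H\sqrt{SAT}\})$. Up to logarithmic factors, this improves both model-free bounds above for all $T\ge SA$.

**Table 1.** Regret bounds, omitting logarithmic factors. $D$ is the diameter and $\rho\ge S$ is a distribution mismatch coefficient. The gaps are defined in Sections 3 and 5. A dagger means that an additive constant independent of $T$ is omitted.

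| | Algorithm | Worst case | Gap-dependent | Comment |
|---|---|---|---|---|
| Model-based | UCRL2 (Jaksch et al., 2010) | $DS\sqrt{AT}$ | $D^2S^2A/g'$ † | communicating; $g'\le g_{\rm gain}$ |
| | FOCUS (Zamir et al., 2026) | $\sqrt{HSAT}+HS^2A$ | – | also variance-dependent |
| Model-free | Optimistic Q-learning (Wei et al., 2020) | $H(SA)^{1/3}T^{2/3}$ | – | |
| | MDP-OOMD (Wei et al., 2020) | $\sqrt{t_{\rm mix}^3\rho AT}$ | – | ergodic |
| | UCB-AVG (Zhang and Xie, 2023) | $HS^5A^2\sqrt T$ | – | |
| | **This work** | $\sqrt{HSAT}+HS^2A$ | $HSA/g+HS^2A$ | |
| | **This work** | same | $HSA/g_{\rm gain}+HS^2A$ † | unique optimum |
| | **This work** | same | $H^2SA\,t_{\rm mix}/\Delta_{\min}$ | ergodic |
| Lower bound | Jaksch et al. (2010); Theorem 2 | $\sqrt{HSAT}$ | $HSA/g$ | |

## 2 Related Work

**Worst-case regret.** Model-based algorithms attain the minimax rate (Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). The bound of Zamir et al. adapts to variance, so it is polylogarithmic on deterministic MDPs. On the model-free side, Agrawal and Agrawal (2024) obtain $\sqrt T$ regret when some state is visited frequently under all policies.

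**Logarithmic regret.** Model-based results include Burnetas and Katehakis (1997), Auer and Ortner (2007) and Jaksch et al. (2010). Fruit et al. (2018a) show that, without prior knowledge, logarithmic regret in weakly communicating MDPs requires an exponentially long initial phase. We assume a known span bound, as Wei et al. do. Gap-dependent bounds are known for episodic MDPs (Simchowitz and Jamieson, 2019) and for episodic and discounted Q-learning (Yang et al., 2021). We know of no such model-free bound for general weakly communicating MDPs.

**Techniques.** Three ingredients of our algorithm have close precedents.

- Estimating differences of value functions goes back to Sidford et al. (2018) and Zhang et al. (2020). Chen et al. (2026) use a dyadic decomposition of decreasing iterates that satisfy an upper Bellman inequality, and we use the same decomposition. Their results, like those of Zurek and Chen (2026), concern sample complexity with a generative model.
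- Optimism through a minimum or quantile of batch means is due to Cassel et al. (2024) and Cassel and Rosenberg (2026). The latter analyze it with Feige's inequality, as we do.
- Growing effective horizons appear in Dong et al. (2022), and nonlinear Bellman equations in van Hasselt et al. (2019).

Our own contributions are a discount that is built online as a function of the value, and an analysis restricted to selected sets of time steps. The discount takes the place of span clipping (Fruit et al., 2018b; Hong et al., 2024).

## 3 Preliminaries

The MDP has $S$ states, $A$ actions, a known reward function $r$ with values in $[0,1]$, and an unknown kernel $p$. We write $x=(s,a)$ for a state-action pair. For a function $h$ on states, $P_xh$ and $\mathrm{Var}_x(h)$ are its mean and variance under $p(\cdot|x)$. At step $t$ the agent uses the pair $x_t=(s_t,a_t)$, and we abbreviate $r_t=r(x_t)$, $P_t=P_{x_t}$ and $\mathrm{Var}_t=\mathrm{Var}_{x_t}$.

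The MDP is *weakly communicating*: apart from states that are transient under every policy, each state can be reached from each other state. The optimal average reward $J^*$ is then constant, and some $v^*$ satisfies
$$J^*+v^*(s)=\max_a\{r(s,a)+P_{s,a}v^*\}$$
(Puterman, 2014). The agent knows $T\ge2$ and a number $H\ge\max\{1,\mathrm{sp}(v^*)\}$, where $\mathrm{sp}(h)=\max h-\min h$. The regret is $R_T=\sum_{t=1}^T(J^*-r_t)$. For a confidence level $\delta\in(0,1)$, put $\iota=\lceil10\ln(2SAT/\delta)\rceil$. The notation $\widetilde O$ hides only absolute constants and powers of $\iota$.

**Slacks.** For a function $v$ on states, let $\Delta_v(x)=J^*+v(s)-r(x)-P_xv$. Let $\mathcal V$ be the set of $v$ with $\Delta_v\ge0$ and $\mathrm{sp}(v)\le2H$. It contains $v^*$. For $v\in\mathcal V$ we have $\Delta_v\le3H$ and
$$\mathbb E[R_T]=\mathbb E\Big[\sum_{t=1}^T\Delta_v(x_t)\Big]+\mathbb E[v(s_{T+1})-v(s_1)].\tag{1}$$

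**Flows.** A *flow* is a distribution $\mu$ on pairs with $\sum_a\mu(s,a)=\sum_x\mu(x)p(s|x)$ for all $s$. It is *pure* if it is the stationary distribution of a deterministic policy on one of its recurrent classes. Every flow is a convex combination of pure flows (Puterman, 2014). The *loss* of a flow is
$$J^*-\sum_x\mu(x)r(x)=\sum_x\mu(x)\Delta_v(x),$$
and a flow of zero loss is *optimal*.

Let $\mathcal X^*$ be the union of the supports of the optimal flows. Then $\Delta_v=0$ on $\mathcal X^*$ for all $v\in\mathcal V$. By convexity, $\mathcal X^*$ is the support of a single flow. Its states therefore split into *optimal classes*, each closed and communicating under the pairs of $\mathcal X^*$.

For $s$ in an optimal class, let $d(s)$ be the diameter of that class. This is the maximum, over two of its states, of the least expected travel time using pairs of $\mathcal X^*$. Put $d(s)=0$ for singleton classes and for states in no class. For $c\ge0$, optional stopping gives, within a class,
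$$P_xh\le h(s)+c\ \text{ for all its pairs }x=(s,a)\in\mathcal X^*\quad\Longrightarrow\quad|h(s)-h(s')|\le c\,d(s).\tag{2}$$

**Definition 3.1.** The *gap* $g$ is the largest number in $(0,1]$ such that some $v\in\mathcal V$ satisfies
$$\Delta_v(s,a)\ge g\,(1+d(s))\qquad\text{for all }(s,a)\notin\mathcal X^*.$$

Every weakly communicating MDP has a gap. To see this, apply strict complementarity (Goldman and Tucker, 1956) to the linear program that maximizes reward over flows. It gives a $v'$ with $\Delta_{v'}\ge0$ everywhere and $\Delta_{v'}>0$ off $\mathcal X^*$. For small $\theta>0$, the function $(1-\theta)v^*+\theta v'$ lies in $\mathcal V$ and has positive slack off $\mathcal X^*$. The largest $g$ is attained by compactness. For $S=1$, $g$ is the usual bandit gap.

**Definition 3.2.** The *gain gap* $g_{\rm gain}$ is the least positive loss of a pure flow, or $1$ if there is none. If the optimal flow is unique, $L$ denotes the largest finite expected time in which a deterministic stationary policy reaches the optimal class from $s_1$.

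In particular, $L=0$ when $s_1$ lies in the optimal class.

## 4 Level-Discounted Q-learning

Up to rescaling, a discounted Bellman equation reads
$$V(s)+f(V(s))=\max_a\{r(s,a)+P_{s,a}V\}$$
with $f$ linear. A steep $f$ keeps $V$ in a short range but biases the policy. A flat $f$ has little bias but makes $V$ travel far.

Algorithm 1 uses a convex, piecewise linear $f$. It starts with a steep slope. Whenever the observed average reward comes close to $f(\min V)$, it halves the slope at the lowest levels and begins a new *stage*. The estimate $V$ only decreases, and its total decrease turns out to be $O(H\log T)$.

To estimate $P_xV$, let $\lambda(m)$ be the largest power of two dividing $m\ge1$, and define
$$Y_m=V_{m-\lambda(m)}-V_m\ge0,\qquad W_m=\{m+1,\dots,m+\lambda(m)\}.$$
We start from $V_0=0$, so the binary expansion of $t-1$ gives
$$V_{t-1}=-\sum_{m:\,t\in W_m}Y_m.\tag{3}$$
During the window $W_m$, each pair $x$ runs a copy of Algorithm 2 to estimate $P_xY_m$ from below. Its current output is $\widehat Y_m(x)$.

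> **Algorithm 1: Level-Discounted Q-learning**
>
> **Define** $\epsilon_j=2^{-j}$. **Initialize** $V_0=0$, $j=0$, $z_0=3H$ and $f_0(z)=1+z/H$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $Q_t(a)=r(s_t,a)-\sum_{m:\,t\in W_m}\widehat Y_m(s_t,a)$. Play $a_t\in\arg\max_aQ_t(a)$.
> 2. Solve $z+f_j(z)=Q_t(a_t)$ and set $V_t(s_t)=\min\{V_{t-1}(s_t),z\}$. Set $V_t=V_{t-1}$ elsewhere.
> 3. Observe $s_{t+1}$. For each $m$ with $t\in W_m$, pass $Y_m(s_{t+1})$ to the estimator of $(m,x_t)$.
> 4. Form $Y_t$, and discard the data of all windows that end at $t$.
> 5. Let $n$ be the number of steps so far in stage $j$, and $\bar r$ their average reward. If $n\ge H\iota/\epsilon_j^2$ and $f_j(\min V_t)\le\bar r+\epsilon_j$, move to stage $j+1$, with $z_{j+1}=\min V_t+3H$ and
> $$f_{j+1}(z)=\begin{cases}f_j(z),&z\ge z_{j+1},\\ f_j(z_{j+1})+\epsilon_{j+1}(z-z_{j+1})/H,&z<z_{j+1}.\end{cases}$$

> **Algorithm 2: LowerMean**
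>
> The output is initially $0$. For $q=1,2,4,\dots$, read $13\iota$ consecutive groups of $q$ new samples. Then replace the output by the smallest of these group sums, divided by $q+1$.

Algorithm 2 needs $O(1)$ registers, and $O(\log T)$ windows are open at any time. The vector $Y_t$ equals $V_{t-1}-V_t$ plus the $Y_m$ being discarded. Stage $j\ge1$ starts only after at least $4^{j-1}$ steps, so $j\le1+\log_4T$. The algorithm therefore stores $O(SA\log T)$ numbers.

For $\eta\in(0,1]$, define
$$K(\eta)=\min\Big\{\frac{HSA}{\eta}+HS^2A,\ \frac{H^2SA}{\eta}\Big\}.$$

**Theorem 1.** *On every weakly communicating MDP, Algorithm 1 has the following guarantees.*

*(a) With $\delta=1/T$, $\ \mathbb E[R_T]\le\widetilde O(K(g))$.*

*(b) With $\delta=1/T$, if the optimal flow is unique, $\ \mathbb E[R_T]\le\widetilde O(K(g_{\rm gain}))+g_{\rm gain}L$.*

*(c) With probability at least $1-\delta$, $\ R_T\le\widetilde O\big(\min\{\sqrt{HSAT}+HS^2A,\ H\sqrt{SAT}\}\big)$.*

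The algorithm knows none of $g$, $g_{\rm gain}$, $d$ and $L$. Parts (a) and (b) are stated in expectation because $R_T$ can fluctuate by order $\sqrt T$ even under an optimal policy. The proof of (a) bounds $\sum_t\Delta_v(x_t)$ with high probability.

The dependence on the gap cannot be improved, whatever the memory.

**Theorem 2.** *Let $S\ge3$ be odd, $A\ge2$, $H\ge4$ and $0<\gamma\le1/(16S)$. There is a communicating MDP with $\mathrm{sp}(v^*)\le H$, a unique optimal flow, $L=0$ and $g=g_{\rm gain}=\gamma$ for which the following holds. Suppose that, for some $\alpha\in(0,1)$, an algorithm has $\mathbb E[R_T]=O(T^\alpha)$ on each communicating MDP with span at most $H$. Then on this MDP,*
$$\liminf_{T\to\infty}\frac{\mathbb E[R_T]}{\ln T}\ge\frac{(1-\alpha)H(S-1)(A-1)}{256\,\gamma}.$$

In this range $K(\gamma)\le2HSA/\gamma$, so the two theorems match up to logarithmic factors.

### 4.1 Proof sketch of Theorem 1

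We state the lemmas here and give complete proofs in Appendix A. They hold on an event of probability at least $1-\delta$, described there.

**Lemma 3.** *After the estimator of $(m,x)$ has read $n$ samples,*
$$0\le P_xY_m-\widehat Y_m(x)\le11\iota\sqrt{\frac{\mathrm{Var}_x(Y_m)}{n+1}}+\frac{104\,\iota^2P_xY_m}{n+1}.$$

The next lemma says that the discount has small bias and keeps the values in a short range. Put $\bar H=3H\iota$.

**Lemma 4.** *Let $l\ge0$ be at most the last step of stage $j$. For all pairs $x=(s,a)$:*

1. $V_l(s)+f_j(V_l(s))\ge r(x)+P_xV_l$.
2. $J^*-\epsilon_j\le f_j(V_l(s))\le4$.
3. $f_j(z_j)\le J^*+12\epsilon_j$, *and* $f_j(z_j)\ge J^*+4\epsilon_j$ *if* $j\ge1$.
4. $2H-\bar H\le V_l(s)\le0$.

Fix $v\in\mathcal V$ and a stage $j$. Write
$$\Delta_t=\Delta_v(x_t),\qquad E_l=V_l-v,\qquad u_l(s)=f_j(V_l(s))-J^*+\epsilon_j\in[0,5].$$
Define the *cost* $c_t=\Delta_t+u_t(s_t)$ and the *estimation error* $b_t=Q_t(a_t)-r_t-P_tV_t$. Both are nonnegative. Lemma 4 and line 2 of the algorithm give, respectively,
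$$P_xE_l-E_l(s)\le\Delta_v(x)+f_j(V_l(s))-J^*,\tag{4}$$
$$c_t-(b_t+\epsilon_j)\le P_tE_t-E_t(s_t).\tag{5}$$

Summing (5) over all steps leads to $\sqrt T$. We instead sum it over a small set $I$ that contains all the mistakes and on which the right side still nearly telescopes.

Call $I$ *predictable* if the event $\{t\in I\}$ is determined before $s_{t+1}$ is drawn. For $t\in I$, let $s_t^-$ be the state reached by the preceding step of $I$, with $s_t^-=s_t$ for the first step. Call $I$ *cyclic* if it is a disjoint union of intervals $[t,t']$, all of which satisfy $s_{t'+1}=s_t$ except possibly the first and last.

A subset $I$ of stage $j$ is *$\eta$-balanced*, with weights $w_t\ge0$, in either of two cases. In the first, $I$ is cyclic and $w_t=0$. In the second, for all $t\in I$ and all $l$ up to the last step of the stage,
$$|E_l(s_t^-)-E_l(s_t)|\le\begin{cases}w_t,&l<t,\\ \eta w_t,&l\ge t.\end{cases}\tag{6}$$
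Put $C_I=\sum_{t\in I}c_t$, $B_I=\sum_{t\in I}b_t$ and $N_I=\sum_{t\in I}(1+w_t)$. The following is the main technical lemma.

**Lemma 5.** *Every set of steps $I$ satisfies $B_I\le\widetilde O(H\sqrt{SA|I|}+HSA)$. If $I$ is a given predictable subset of stage $j$ that is $\eta$-balanced for some $\eta\in(0,1]$, then*
$$C_I\le3(\epsilon_j+\eta)N_I+\widetilde O(K(\eta)),\qquad B_I\le\tfrac1{25}(\epsilon_j+\eta)N_I+\widetilde O(K(\eta)).$$

Applying it to whole stages gives the next lemma, and with it Theorem 1(c).

**Lemma 6.** *Let stage $j$ have $n_j$ steps. Then $\epsilon_jn_j$ and the sum of $\Delta_t$ over the stage are both at most $\widetilde O(K(\epsilon_j))$. For every $i\le j$, the sum of $J^*-r_t$ over the stage is at most $2\epsilon_in_j+\widetilde O(K(\epsilon_i))$.*

Lemma 6 handles the stages in which $\epsilon_j$ is at least of the order of the gap. In later stages, we leave out of $I$ the time spent inside optimal classes whose values have already come down. The last lemma shows that $E_l$ is nearly constant on such a class, so that $I$ remains balanced.

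**Lemma 7.** *Let $i\le j$, and let $l$ be at most the last step of stage $j$. Let $\mathcal C$ be an optimal class with $\min_{\mathcal C}V_l\le z_i-3H$. Then $F=\min\{E_l-\min_{\mathcal C}E_l,\ H\}$ satisfies $P_xF\le F(s)+12\epsilon_i$ for all $x=(s,a)\in\mathcal X^*$ with $s\in\mathcal C$.*

Each remaining step has cost at least a constant times $g(1+w_t)$. For $\eta$ a small multiple of $g$, the term $3(\epsilon_j+\eta)N_I$ is then absorbed into $C_I$, which proves part (a). For part (b), we take $I$ to consist of the return cycles that begin with a mistake.

## 5 Polylogarithmic Regret for Ergodic MDPs

A rarely visited state can make both $g$ and $g_{\rm gain}$ small, even when the best action there is clearly better than the others. For ergodic MDPs, the same algorithm satisfies a bound that does not have this defect.

An MDP is *ergodic* if every stationary policy induces an irreducible aperiodic chain. Its *mixing time* $t_{\rm mix}$ is the least $t\ge1$ such that, for every stationary policy and starting state, the state distribution after $t$ steps is within $1/4$ of stationarity in $\ell_1$. Let $\Delta_{\min}$ be the least positive value of $\Delta_{v^*}$. If there is none, (1) already gives $\mathbb E[R_T]\le H$.

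**Theorem 8.** *On every ergodic MDP, Algorithm 1 with $\delta=1/T$ satisfies*
$$\mathbb E[R_T]\le\widetilde O\Big(\frac{H^2SA\,t_{\rm mix}}{\Delta_{\min}}\Big).$$
*The choice $H=2t_{\rm mix}$ is always valid, and it gives $\mathbb E[R_T]\le\widetilde O\big(\min\{t_{\rm mix}\sqrt{SAT},\ t_{\rm mix}^3SA/\Delta_{\min}\}\big)$.*

**Comparisons.** Wei et al. (2020) prove $\widetilde O(\sqrt{t_{\rm mix}^3\rho AT})$ for MDP-OOMD. Their coefficient $\rho\ge S$ can be as large as the inverse of the smallest stationary probability. Theorem 8 does not depend on stationary probabilities. Unlike the result of Burnetas and Katehakis (1997), it holds at every finite horizon, but it does not attain their exact asymptotic constant.

### 5.1 Proof sketch of Theorem 8

Lemma 7 and mixing imply that $E_t$ is close to its minimum on a set that has stationary probability at least $1/2$ under every optimal policy. After each mistake, we keep steps in $I$ only until this set is reached. This takes $\widetilde O(t_{\rm mix})$ steps, so $|I|\le\widetilde O(t_{\rm mix}C_I/\Delta_{\min})$. Summing (5) and using the first bound of Lemma 5 then gives an inequality that can be solved for $C_I$. The details are in Appendix B.

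## 6 Conclusions

With $O(SA\log T)$ memory, one algorithm attains polylogarithmic regret on every weakly communicating MDP, with the optimal dependence on the gap and the minimax rate in the worst case, both up to logarithmic factors.

Several questions remain. Our bounds contain more than one power of $\log T$, and our memory exceeds the $O(SA)$ of Optimistic Q-learning by a factor $\log T$. Theorem 2 shows tightness over MDPs with a given gap, not on each individual MDP. We do not claim that the term $HS^2A$, or the powers of $H$ and $t_{\rm mix}$ in Theorem 8, are optimal.

## A Omitted Proofs in Section 4

The proof of each upper bound excludes at most $20SAT^3$ events, each of probability at most $2e^{-\iota}$. They arise in Lemma 3, in (9), in the applications of Lemma 9, and in Step 2 of Appendix B. Their total probability is at most $\delta$.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^{\iota}$ with probability at most $e^{-\iota}$. Note that $V_t$ and the stage of step $t$ are determined before $s_{t+1}$ is drawn.

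### A.1 An auxiliary lemma

**Lemma 9.** *Let $I$ be predictable and $\theta\in(0,1]$. Let $h_t$ be functions on states that are nonincreasing in $t$ and take values in one interval of length $\omega$. Suppose that $\alpha_t,\beta_t\ge0$ satisfy $\alpha_t-\beta_t\le P_th_t-h_t(s_t)$ for $t\in I$. Consider the inequality*
$$\sum_{t\in I'}\alpha_t\le(1+\theta)\Big(\sum_{t\in I'}\beta_t+M+(S+2)\omega+\frac{\omega\Lambda}{\theta}\Big),\tag{7}$$
*where $I'$ is an initial part of $I$ and $M=\sum_{t\in I'}(h_t(s_t^-)-h_t(s_t))_+$. If $I$ is cyclic, take $M=0$ instead. Each of the following holds with probability at least $1-e^{-\iota}$, for all $I'$ at once.*

*(i) Inequality (7) holds with $\Lambda=\iota$, for a given $\theta$, a given interval, and a given sequence in which $h_t$ is determined before $s_{t+1}$.*

*(ii) Inequality (7) holds with $\theta=1$ and $\Lambda=2S\iota$, simultaneously for all $h$ that do not depend on $t$.*

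*Proof.* The case $\omega=0$ is trivial. Otherwise let $\kappa=\omega/\theta$, and let $\psi_t$ be a constant minus $h_t$, chosen so that $\kappa\le\psi_t\le(1+\theta)\kappa$. We first show that
$$\sum_{t\in I'}\ln\frac{\psi_t(s_{t+1})}{P_t\psi_t}\le\Lambda.\tag{8}$$
In case (i) this is Ville's inequality. In case (ii), $\psi/\kappa\in[1,2]^S$. Apply Ville's inequality to each of the $(T+1)^S$ points of the grid of mesh $1/T$. Rounding $\psi/\kappa$ up to the grid changes each term by at most $1/T$. This gives the bound $S\ln(T+1)+\iota+1\le2S\iota$.

By the mean value theorem, for some $\zeta_t\in[1/(1+\theta),1]$,
$$\kappa\ln\frac{\psi_t(s_t)}{P_t\psi_t}=\zeta_t\big(P_th_t-h_t(s_t)\big)\ge\frac{\alpha_t}{1+\theta}-\beta_t.$$
Put $\phi_t=\kappa\ln\psi_t$. By (8), the left sides sum to at most $\kappa\Lambda+\sum_{t\in I'}(\phi_t(s_t)-\phi_t(s_{t+1}))$.

The functions $\phi_t$ are nondecreasing in $t$ and take values in an interval of length at most $\omega$. For consecutive elements $t'<t$ of $I'$,
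$$\phi_t(s_t)-\phi_{t'}(s_{t'+1})\le(h_t(s_t^-)-h_t(s_t))_++\|\phi_t-\phi_{t'}\|_1.$$
The norms sum to at most $S\omega$, and the two end terms contribute at most $\omega$. This proves (7).

If $I$ is cyclic, telescope within each interval $[t,t']$ instead. Apart from the norms, this leaves $\phi_t(s_t)-\phi_{t'}(s_{t'+1})$. That difference is at most $0$ when $s_{t'+1}=s_t$, and at most $\omega$ for each of the two exceptional intervals. ∎

We apply part (i) to $V_t$ and $E_t$ with $\omega=\bar H$. Formally, we first replace $V_t$ by $\max\{V_t,2H-\bar H\}$, which changes nothing on the event of Lemma 4.

### A.2 Proof of Lemma 3

Condition on the history through step $m$. Then $Y_m$ is fixed. The samples given to the estimator of $(m,x)$ form an initial part of an i.i.d. nonnegative sequence with mean $\nu=P_xY_m$ and variance $\sigma^2=\mathrm{Var}_x(Y_m)$. The case $\nu=0$ is trivial.

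Feige (2006, Theorem 1) shows that a sum of $q$ independent nonnegative variables of mean $1$ is less than $q+1$ with probability at least $1/13$. Hence the output for group size $q$ exceeds $\nu$ with probability at most $(12/13)^{13\iota}\le e^{-\iota}$.

A sample falls below its mean by at most $\nu$. By the one-sided Bernstein inequality, each group sum is at least $q\nu-\sigma\sqrt{2q\iota}-\nu\iota$, except with probability $e^{-\iota}$. The error of the output is then at most $\sigma\sqrt{2\iota/q}+2\nu\iota/q$.

If $q$ is the last completed group size, then $n+1\le52\iota q$, which gives the claim. If no size has been completed, the error is $\nu$ and $n+1\le13\iota$, so the claim holds as well. ∎

### A.3 Proof of Lemma 4

The following facts hold by construction:

- The points $z_j$ are nonincreasing, and $\min V_t+3H\le z_j$ during stage $j$.
- Each $f_j$ is increasing, with slope $\epsilon_j/H$ on $(-\infty,z_j]$.
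- $f_{j+1}\ge f_j$, and $f_j(z_i)=f_i(z_i)$ for $i\le j$.

**Part 1.** The inequality holds for $V_0$ because $f_0(0)=1$. Raising $f$ preserves it. By (3) and Lemma 3,
$$Q_t(a)\ge r(s_t,a)+P_{s_t,a}V_{t-1}\ge r(s_t,a)+P_{s_t,a}V_t.$$
So the inequality holds at $s_t$ if line 2 lowers that entry. At every unchanged entry, its right side can only decrease. The same display shows that $b_t\ge0$.

**Part 2.** Let $t$ be in stage $j$. Let $s$ minimize $V_t-v^*$, and choose $a$ with $\Delta_{v^*}(s,a)=0$. Part 1 gives
$$f_j(V_t(s))\ge r(s,a)+P_{s,a}v^*-v^*(s)=J^*.$$
Since $V_t(s)\le\min V_t+H$, we obtain $f_j(\min V_t+H)\ge J^*$. Hence $f_j(\min V_t)\ge J^*-\epsilon_j$, and earlier iterates are larger. The upper bound holds because $V_l\le0\le z_0$ and $f_j(z_0)=4$.

**Part 3.** We first bound the average reward in stage $j$. Let $\kappa=H/\epsilon_j$, $\psi=\kappa+v^*-\min v^*$ and $\xi_t=r_t-J^*\in[-1,1]$. Since $0\le1/\kappa-1/\psi\le\epsilon_j/\kappa$,
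$$P_t\psi\le\psi(s_t)-\xi_t\le\psi(s_t)e^{-\xi_t/\psi(s_t)}\le\psi(s_t)e^{-(\xi_t-\epsilon_j)/\kappa}.$$
Thus $\psi(s_{t+1})\exp(\sum_\tau(\xi_\tau-\epsilon_j)/\kappa)$ is a supermartingale, where the sum runs over the steps of the stage up to $t$. Also $\kappa\le\psi\le2\kappa$. Except with probability $2e^{-\iota}$, we therefore have, for all $n$,
$$\bar r\le J^*+\epsilon_j+\frac{H\iota}{\epsilon_jn}.\tag{9}$$
When the test in line 5 succeeds, (9) gives $\bar r\le J^*+2\epsilon_j$. Consequently
$$f_{j+1}(z_{j+1})=f_j(\min V_t)+3\epsilon_j\in[J^*+2\epsilon_j,\ J^*+6\epsilon_j].$$
This is the claim for $j+1$. For $j=0$, we have $f_0(z_0)=4\le J^*+12$.

**Part 4.** We have $f_j(\min V_t+H)\ge J^*$ and $f_j(z_j)\le J^*+12\epsilon_j$. The slope between these two points is $\epsilon_j/H$, so $\min V_t\ge z_j-13H$. Thus $z_{j+1}\ge z_j-10H$, and $\min V_t\ge-10H(j+1)$. Finally, $j\le1+\log_4T$ implies $10H(j+1)+2H\le\bar H$. ∎

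### A.4 Proof of Lemma 5

We drop the subscript $I$ from $B$, $C$ and $N$.

**Step 1: reduction to one scale.** Let $n_m(x)$ count the uses of $x$ in $I\cap W_m$. Before the $k$-th such use, the estimator has read at least $k-1$ samples. By (3),
$$b_t=P_t(V_{t-1}-V_t)+\sum_{m:\,t\in W_m}\big(P_tY_m-\widehat Y_m(x_t)\big).$$
Lemma 3 therefore gives
$$B\le S\bar H+\widetilde O(1)\sum_{m,x}\Big(\sqrt{n_m(x)\mathrm{Var}_x(Y_m)}+P_xY_m\Big),$$
where only those $m$ with $I\cap W_m\ne\emptyset$ are included.

There are $O(\iota)$ values of $\lambda(m)$. Fix one, and restrict all sums over $m$ to it. The intervals $(m-\lambda(m),m+\lambda(m)]$ are then disjoint, so
$$\sum_mY_m(s)\le\bar H\ \text{ for each }s,\qquad\sum_m\|Y_m\|_\infty\le S\bar H.\tag{10}$$
In particular, $\sum_{m,x}P_xY_m\le SA\bar H$. It remains to bound
$$X=\sum_{m,x}\sqrt{n_m(x)\mathrm{Var}_x(Y_m)}.$$
By (10), $\sum_mP_xY_m^2\le\bar H^2$. Cauchy–Schwarz gives $X\le\bar H\sqrt{SA|I|}$, which proves the first claim.

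**Step 2: using earlier visits.** Now let $I$ be $\eta$-balanced. Put $I_m=I\cap[1,m+\lambda(m)]$, and let $\bar n_m(x)$ count the uses of $x$ in $I_m$. Since $\bar n_m(x)\ge\sum_{k\le m}n_k(x)$, we have $\sum_mn_m(x)/\bar n_m(x)\le1+\ln T$, with $0/0=0$. Cauchy–Schwarz gives
$$X^2\le SA(1+\ln T)\sum_m\sum_{t\in I_m}\mathrm{Var}_t(Y_m).\tag{11}$$

**Step 3: the variance of one increment.** Fix $m$, and write $l=m-\lambda(m)$ and $Y=Y_m=E_l-E_m$. Both $l$ and $m$ precede the last step of the stage, so (4) and (6) apply to them. Put
$$N_m=\sum_{t\in I_m,\ t>l}(1+w_t),\qquad Z_m=C+\eta N+5N_m,\qquad\beta_t=\Delta_t+u_l(s_t).$$
We have $u_l\le u_t$ for $t\le l$, and $u_l\le5$ always. Hence $\sum_{t\in I_m}\beta_t\le Z_m$.

By (6), the term $M$ of Lemma 9 on $I_m$ is at most $Z_m$ for $h=-E_l$. It is at most $4\|Y\|_\infty Z_m$ for $h=Y^2$. In the cyclic case it is zero for both.

Let $G_t=\beta_t+E_l(s_t)-P_tE_l$, which is nonnegative by (4). Lemma 9(ii) allows $h$ to depend on the whole trajectory. With $h=-E_l$ it gives
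$$\sum_{t\in I_m}G_t=O(Z_m+\bar HS\iota).$$
Since $u_m\le u_l$, (4) also gives $P_tE_m-E_m(s_t)\le\beta_t$. Therefore $Y(s_t)-P_tY\le G_t$, and
$$\mathrm{Var}_t(Y)\le P_t(Y-Y(s_t))^2\le P_tY^2-Y(s_t)^2+2\|Y\|_\infty G_t.$$
A second application of Lemma 9(ii), with $h=Y^2$, yields
$$\sum_{t\in I_m}\mathrm{Var}_t(Y_m)=O\big(\|Y_m\|_\infty(Z_m+\bar HS\iota)\big).$$

**Step 4: conclusion.** Sum over $m$, using (10) and $\sum_mN_m\le N$. Then (11) gives
$$X\le\widetilde O\Big(\sqrt{HSAN}+\sqrt{HS^2A(C+\eta N)}+HS^2A\Big).$$
Apply the AM–GM inequality to this bound and to the bound of Step 1, and keep the better result:
$$B\le\tfrac1{100}(C+\eta N)+\widetilde O(K(\eta)).\tag{12}$$
Next apply Lemma 9(i) to (5), with $h_t=E_t$ and $\theta=1$. Here $M\le\eta N$, so
$$C\le2B+2(\epsilon_j+\eta)N+\widetilde O(HS).$$
Substituting (12) gives the claimed bound on $C$. Substituting that bound back into (12) gives the claimed bound on $B$. ∎

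### A.5 Proof of Lemma 6

Let $I$ consist of the first $n$ steps of stage $j$, and let $\eta=\epsilon_i\ge\epsilon_j$. Then $s_t^-=s_t$ throughout $I$, so $I$ is $\eta$-balanced with zero weights. Line 2 of the algorithm gives
$$\big(f_j(V_t(s_t))+1\big)-(r_t+1+b_t)\le P_tV_t-V_t(s_t),$$
and both bracketed terms are nonnegative. Lemma 9(i) with $\theta=\eta/8$, followed by Lemma 5, gives
$$\sum_{t\in I}\big(f_j(V_t(s_t))-r_t\big)\le\frac{\eta n}4+2B_I+\widetilde O\Big(HS+\frac H\eta\Big)\le\frac{\eta n}2+\widetilde O(K(\eta)).\tag{13}$$
Since $J^*\le f_j(V_t(s_t))+\epsilon_j$, this proves the last claim.

Now take $\eta=\epsilon_j$ and $n=n_j-1$; the case $n=0$ is trivial. The test in line 5 failed after $n$ steps. One possibility is that $\epsilon_jn<H\iota/\epsilon_j$. The other is that $f_j(\min V_t)-\bar r>\epsilon_j$ at that time. In this case the left side of (13) exceeds $\epsilon_jn$, because $V$ is nonincreasing.

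In both cases $\epsilon_jn_j\le\widetilde O(K(\epsilon_j))$. Lemma 5 for the whole stage then gives $\sum_t\Delta_t\le6\epsilon_jn_j+\widetilde O(K(\epsilon_j))\le\widetilde O(K(\epsilon_j))$. ∎

### A.6 Proof of Lemma 7

If $F(s)=H$, the claim is immediate. Otherwise $\mathrm{sp}(v)\le2H$ gives $V_l(s)<\min_{\mathcal C}V_l+3H\le z_i$. Hence
$$f_j(V_l(s))\le f_j(z_i)=f_i(z_i)\le J^*+12\epsilon_i.$$
Since $\Delta_v(x)=0$, inequality (4) gives $P_xF\le P_xE_l-\min_{\mathcal C}E_l\le F(s)+12\epsilon_i$. ∎

### A.7 Proof of Theorem 1

There are $O(\iota)$ stages. The function $K$ is nonincreasing, and $K(\eta/c)\le cK(\eta)$ for $c\ge1$.

**Part (a).** Let $v$ attain the gap $g$. Let $i$ be the least index with $\epsilon_i\le g/144$, and put $\eta=\epsilon_i/16$. By Lemma 6, the stages $j<i+4$ contribute at most $\widetilde O(K(g))$ to $\sum_t\Delta_t$.

Fix a stage $j\ge i+4$, so that $\epsilon_j\le\eta$. Call an optimal class $\mathcal C$ *settled* at time $t$ if $\min_{\mathcal C}V_t\le z_i-3H$. A settled class stays settled. Let $I$ contain the following steps of the stage:

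- those with $x_t\notin\mathcal X^*$, with weight $w_t=192\,d(s_t)$;
- those with $x_t\in\mathcal X^*$ whose class is not settled at time $t$, with weight $w_t=0$.

This set is predictable, and it contains every step of the stage with $\Delta_t>0$.

*The set $I$ is $\eta$-balanced.* Suppose that $t\in I$ and $s_t^-\ne s_t$. Then some steps were skipped just before $t$. All of them used pairs of $\mathcal X^*$ in a settled class, and such pairs cannot leave their class. So $s_t^-$ and $s_t$ lie in one class $\mathcal C$, which is settled at time $t$. It follows that $x_t\notin\mathcal X^*$.

For $l<t$, inequalities (4) and (2) give $|E_l(s_t^-)-E_l(s_t)|\le4d(s_t)\le w_t$.

For $l\ge t$, the function $F$ of Lemma 7 vanishes somewhere on $\mathcal C$. By (2), $F\le12\epsilon_id(s_t)$ on $\mathcal C$. Since $g\,d(s_t)\le\Delta_t\le3H$, this bound is less than $H$, so the truncation in $F$ is inactive. Hence $|E_l(s_t^-)-E_l(s_t)|\le12\epsilon_id(s_t)=\eta w_t$, which is (6).

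*Every step of $I$ satisfies $c_t\ge12\eta(1+w_t)$.* For a step of the first kind,
$$c_t\ge g(1+d(s_t))\ge\frac{g(1+w_t)}{192}\ge12\eta(1+w_t).$$
For a step of the second kind, $V_t(s_t)>z_i-3H$. By Lemma 4,
$$f_j(V_t(s_t))\ge f_i(z_i-3H)=f_i(z_i)-3\epsilon_i\ge J^*+\epsilon_i,$$
so $c_t\ge\epsilon_i=16\eta$.

Lemma 5 now gives
$$C_I\le6\eta N_I+\widetilde O(K(\eta))\le\tfrac12C_I+\widetilde O(K(g)).$$
Summing over stages, $\sum_{t\le T}\Delta_t\le\widetilde O(K(g))$ with probability at least $1-\delta$. For $\delta=1/T$, the failure event adds at most $3H$ to the expectation. Identity (1) completes the proof.

**Part (b).** Take $v=v^*$. The unique optimal flow $\mu^*$ is pure, so there is one optimal class $\mathcal C$. Let $\pi^*$ be a deterministic policy that uses only pairs of zero slack. Each of its recurrent classes carries an optimal flow, which must be $\mu^*$. Thus $\pi^*$ reaches every state of $\mathcal C$ from every state in finite expected time. For the analysis, continue the trajectory after time $T$ with $\pi^*$. This adds nothing to $\sum_t\Delta_t$.

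The *initial segment* consists of the steps before the first visit to $\mathcal C$. Afterwards, a *cycle* begins whenever no cycle is in progress and a pair $(s,a)\notin\mathcal X^*$ is used. Necessarily $s\in\mathcal C$. The cycle ends with the first transition back to $s$. Let $I_\infty$ be the union of the initial segment and all cycles. All other steps have zero slack.

The intersection of $I_\infty$ with any stage is predictable and cyclic. Put $\eta=g_{\rm gain}/12$. Apply Lemma 6 to the stages with $\epsilon_j>\eta$, and Lemma 5 to the others. Taking expectations with $\delta=1/T$ gives
$$\mathbb E\sum_t\Delta_t\le\tfrac12g_{\rm gain}\,\mathbb E|I_\infty|+\widetilde O(K(g_{\rm gain})).\tag{14}$$

We now bound $\mathbb E|I_\infty|$. For $s\in\mathcal C$, let $\nu_s(x)$ be the expected number of uses of $x$ in cycles that begin at $s$. It is finite. In each cycle, arrivals and departures balance at every state. Membership in these cycles is predictable, so taking expectations shows that $\nu_s$ is a multiple of a flow.

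Moreover, $\nu_s$ gives no mass to the pair that $\mu^*$ uses at $s$. It is therefore a nonnegative combination of pure flows other than $\mu^*$, and
$$\sum_x\nu_s(x)\Delta_{v^*}(x)\ge g_{\rm gain}\|\nu_s\|_1.\tag{15}$$

The expected counts of the initial segment lie in the polyhedron of vectors $\nu\ge0$, indexed by pairs at states outside $\mathcal C$, that satisfy
$$\sum_a\nu(s,a)=\mathbf 1[s=s_1]+\sum_x\nu(x)p(s|x)\qquad(s\notin\mathcal C).$$
At a vertex, the constraint columns of the pairs with positive mass are linearly independent. They also vanish outside the rows of the states with positive mass. So a vertex uses one action at each such state, and the identity minus the transition matrix on these states is invertible. The vertex is thus the occupation measure of a deterministic policy that reaches $\mathcal C$, and its mass is at most $L$.

The recession directions are multiples of flows that avoid $\mathcal C$, and these satisfy (15). Every point of the polyhedron is a convex combination of vertices plus a recession direction. Altogether,
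$$\mathbb E|I_\infty|\le L+\frac1{g_{\rm gain}}\,\mathbb E\sum_t\Delta_t.$$
Substitute this into (14), rearrange, and use (1).

**Part (c).** Fix $\eta=\epsilon_i$ for any $i\ge0$. By Lemma 6, each stage $j\le i$ has regret at most $\widetilde O(K(\epsilon_j))\le\widetilde O(K(\eta))$. Each stage $j>i$ has regret at most $2\eta n_j+\widetilde O(K(\eta))$. Hence
$$R_T\le2\eta T+\widetilde O(K(\eta)).$$
Choose $\eta$ within a factor of two of $\sqrt{HSA/T}$ for the first bound, and of $H\sqrt{SA/T}$ for the second. If the target value exceeds $1$, the corresponding bound follows from $R_T\le T$. ∎

### A.8 Proof of Theorem 2

We use the two-state gadget of Jaksch et al. (2010) and a standard change of measure. Let $n=(S-1)/2$. The states are $0$, and $i$ and $i^+$ for $1\le i\le n$. The initial state is $0$.

- At $0$, action $1$ stays at $0$ with reward $1/2+\gamma$. We call this pair the *loop*. All other actions move to state $1$ with reward $1/2$.
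- At $i$, action $1$ moves to $i+1$ modulo $n+1$ with reward $1/2$. All other actions have reward $0$, move to $i^+$ with probability $1/H$, and otherwise stay.
- At $i^+$, all actions have reward $1$, move to $i$ with probability $1/H$, and otherwise stay.

Let $v(i^+)=H/2$, and $v=0$ elsewhere. The shaped reward $r(x)+P_xv-v(s)$ equals $1/2+\gamma$ at the loop and $1/2$ at every other pair. So the loop is the unique optimal flow, $d=0$, and $\Delta_v=\gamma$ off the loop. Every flow that avoids the loop has loss $\gamma$. Hence $g=g_{\rm gain}=\gamma$ and $L=0$.

For a pair $x=(i,a)$ with $1\le i\le n$ and $a\ge2$, define an alternative MDP by raising its probability of moving to $i^+$ to $(1+8\gamma)/H$. The optimal average reward becomes at least $1/2+4\gamma/(2+8\gamma)\ge1/2+3\gamma/2$. The loop then has slack at least $\gamma/2$.

All these MDPs have diameter at most $2H+S$ and shaped rewards in $[1/2,1/2+4\gamma]$. In each of them, $v^*-v$ increases by at most $4\gamma$ per step in expectation. Optional stopping gives $\mathrm{sp}(v^*)\le H/2+4\gamma(2H+S)\le H$.

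Let $N_0$ and $N_x$ count the uses of the loop and of $x$. Let primes refer to the alternative. By (1),
$$\mathbb E[R_T]\ge\gamma\,\mathbb E[T-N_0]-H,\qquad\mathbb E'[R_T]\ge\tfrac\gamma2\,\mathbb E'[N_0]-H.$$
The hypothesis and Markov's inequality give $\Pr(N_0<T/2)+\Pr'(N_0\ge T/2)=O(T^{\alpha-1})$.

The KL divergence between the two transition laws at $x$ is at most their $\chi^2$-divergence, which is at most $128\gamma^2/H$. The chain rule and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) give
$$\Pr(N_0<T/2)+\Pr{}'(N_0\ge T/2)\ge\tfrac12\exp\big(-128\gamma^2\,\mathbb E[N_x]/H\big).$$
Hence $\liminf_T\mathbb E[N_x]/\ln T\ge(1-\alpha)H/(128\gamma^2)$. Sum over the $n(A-1)$ choices of $x$, and use $T-N_0\ge\sum_xN_x$. ∎

## B Omitted Proofs in Section 5

Write $\tau=t_{\rm mix}$. For any stationary policy, two rows of the $\tau$-step transition matrix are within $1/4$ in total variation. That matrix therefore contracts spans by a factor of $4$. For any reward function with values in $[0,1]$, the bias of the policy has span at most
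$$\sum_{k\ge0}4^{-\lfloor k/\tau\rfloor}\le2\tau.\tag{16}$$
In particular, $H=2\tau$ is valid. Given Theorem 1(c), it remains to prove the first bound of Theorem 8.

Take $v=v^*$. By ergodicity, $\mathcal X^*$ is exactly the set of pairs of zero slack, and all states form one optimal class. Call step $t$ a *mistake* if $\Delta_t>0$.

By Lemma 6, the stages with $\epsilon_j>\Delta_{\min}/(250\tau\iota)$ contribute at most $\widetilde O(H^2SA\tau/\Delta_{\min})$ to $\sum_t\Delta_t$. Fix any other stage, and write $\epsilon=\epsilon_j$. Since $\Delta_{\min}\le3H$, we have $48\epsilon\tau<H$.

**Step 1: a large set of low states.** For a mistake $t$ in this stage, let
$$U_t=\{s:E_t(s)\le\min E_t+48\epsilon\tau\}.$$
Lemma 7 applies with $i=j$ and $l=t$. Start at a minimizer of $E_t$, and follow any stationary policy that uses only $\mathcal X^*$. After $\tau$ steps, the expected value of $F$ is at most $12\epsilon\tau$. By Markov's inequality, the state then lies outside $U_t$ with probability at most $1/4$. So the stationary probability of the complement of $U_t$ is at most $1/4+1/8<1/2$.

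**Step 2: reaching this set.** Restrict the MDP to $\mathcal X^*$ and give it the reward $\mathbf 1[s\notin U_t]$. Its optimal average reward is at most $1/2$. By its Bellman equation and (16), there is an $h$ with $\mathrm{sp}(h)\le2\tau$ such that
$$P_xh\le h(s)-\tfrac12\qquad\text{for all }x=(s,a)\in\mathcal X^*\text{ with }s\notin U_t.$$

Define the *run* after $t$ as the following steps of the stage, up to but excluding the first one that is a mistake or starts in $U_t$. By optional stopping, the expected remaining length of the run is at most $4\tau$, given any history. So the run survives each further $12\tau$ steps with conditional probability at most $1/3$. Except with probability $e^{-\iota}$, its length is at most $12\tau\iota$.

**Step 3: summation.** Let $k$ be the number of mistakes in the stage, and let $I$ consist of these mistakes and their runs. Then $I$ is predictable, $|I|\le13\tau\iota k$, and $k\le C_I/\Delta_{\min}$.

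Suppose that $t\in I$ and $s_t^-\ne s_t$. Then $t$ is a mistake, and $s_t^-\in U_{t'}$ for the preceding mistake $t'$. Since $E_t\le E_{t'}$,
$$\big(E_t(s_t^-)-E_t(s_t)\big)_+\le48\epsilon\tau+\min E_{t'}-\min E_t.$$
These terms sum to at most $48\epsilon\tau k+\bar H$. Lemma 9(i), applied to (5) with $\theta=1$, gives
$$C_I\le2B_I+122\,\epsilon\tau\iota k+\widetilde O(HS)\le2B_I+\tfrac12C_I+\widetilde O(HS).$$
The first bound of Lemma 5 now yields
$$C_I\le\widetilde O\Big(H\sqrt{SA\tau C_I/\Delta_{\min}}+HSA\Big).$$
Since $\Delta_{\min}\le3H$, this implies $C_I\le\widetilde O(H^2SA\tau/\Delta_{\min})$. Sum over the $O(\iota)$ stages, add at most $3H$ for the failure event, and apply (1). ∎
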